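# Distributed False Discovery Rate Control in Sensor Networks with a Doubly Logarithmic Number of Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a broadcast network of $m$ sensors, an unknown number $m_1$ of which observe an object. Each sensor must decide whether it observes one, subject to a network-wide false discovery rate (FDR) constraint $\gamma$. Ermis and Saligrama attain the detection power of the centralized Benjamini–Hochberg (BH) procedure, with high probability, using about $m_1/(1-\gamma)$ messages. We show that at any fixed confidence $O(\log\log m_1)$ messages suffice. More generally, our algorithm controls the FDR in finite samples, and with probability $1-\delta$ its output lies between the BH sets at levels $(1-\epsilon)\gamma$ and $\gamma$. Its expected number of messages is of order at most
$$\min\Big\{m_1,\ \frac1{\epsilon^2}\ln\frac{\ln(e+\epsilon^2m_1)}{\delta}\Big\}+\ln\frac1\delta ,$$
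whatever the size of the network. We prove a matching lower bound, which holds even when messages have unlimited length and silence is free. The guarantees persist under multiplicative perturbations of the observation distributions.

## 1 Introduction

In many monitoring tasks an object affects only the sensors near it, so every sensor has its own hypothesis to test. The appropriate threshold at one sensor still depends on what the others observe, because false alarms accumulate across the network. The BH procedure [3] finds such a threshold from the pooled data. This paper asks how many transmissions are needed to find it without pooling.

The closest earlier work is that of Ermis and Saligrama [9]. Their sensors raise a common threshold in small steps, and a sensor broadcasts when the threshold passes its statistic. Their main result [9, Theorem 5.3] states that, with a suitably large number $k$ of preset tests, this controls the FDR and achieves the power of centralized BH with high probability. The expected number of messages is $\max\{k,m_1/(1-\gamma)\}$. Ray and Varshney [19] also use an iterative one-bit broadcast scheme.

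Later work has mostly treated general topologies and shorter messages. It includes QuTE [18], quantized p-values [23], sampled empirical distribution functions [17], and aggregation of local summaries [15, 16]. Every node transmits in these methods. Censoring has been used to reduce the rate of transmissions [11]. We know of no earlier scheme that guarantees FDR control and the power of BH with $o(m_1)$ messages.

Our algorithm uses the fact that the BH threshold is the point where a count crosses a line. A small random sample of sensors indicates on which side of this point a trial threshold lies. The concavity property established in [9] then permits a binary search over the roughly $\log m_1$ possible orders of magnitude. Sampling errors would ordinarily invalidate the FDR guarantee, and a final randomized check restores it.

Section 2 discusses the performance criteria and our contributions, and Section 3 gives the model. Section 4 develops the counting tools. Section 5 presents the algorithm, its guarantees and the lower bound. Section 6 treats non-ideal sensing, and Section 7 concludes. The longer proofs are in the appendix.

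## 2 Discussion of Performance Metrics and Contributions

Let $D$ be the set of sensors that declare an object. The FDR is the expected fraction of $D$ that observes no object, with $0/0=0$. Given ordered statistics $Y_{(1)}\le\dots\le Y_{(m)}$, the BH procedure at level $\alpha$ finds the largest $R$ with $Y_{(R)}\le \alpha R/m$. It declares the $R$ sensors in $B_\alpha=\{s:Y_s\le\alpha R/m\}$, and declares none if there is no such $R$.

### 2.1 Agreement with the Centralized Procedure

We call a scheme **$(\epsilon,\delta)$-accurate** if, in every configuration of the model of Section 3,
$$\Pr\{B_{(1-\epsilon)\gamma}\subseteq D\subseteq B_\gamma\}\ge1-\delta .$$
For $\epsilon=0$ this asks for the centralized decisions exactly. For $\epsilon>0$ it allows a small adjustment of the level, of the kind that [9] makes to accommodate interference.

### 2.2 Communication Cost

As in [9], the cost $M$ is the total number of broadcasts. As in [17, 18], each sensor ends by knowing its own decision. Thus $M$ is the cost of reaching the decisions. An application that also wants every declared sensor to announce itself pays a further $|D|$ messages.

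Our bounds are expressed through
$$\Psi(m_1,\epsilon,\delta)=\min\Big\{m_1,\ \frac1{\epsilon^2}\ln\frac{\ln(e+\epsilon^2m_1)}{\delta}\Big\},\qquad \Psi(m_1,0,\delta)=m_1 .$$

### 2.3 Contributions

First, we give an $(\epsilon,\delta)$-accurate algorithm with $FDR\le\gamma$ and expected cost $O(\Psi+\ln(1/\delta))$ (Theorem 5.1). It follows that the FDR and power guarantees of [9, Theorem 5.3] can be obtained together, at the same level $\gamma$, with $O(\log\log m_1)$ messages (Corollary 5.2).

Second, for small $\epsilon$ and $\delta$, every accurate scheme needs order $\Psi$ messages in the worst case (Theorem 5.4). In particular, a cost linear in $m_1$ is necessary to reproduce the BH set exactly.

Third, the algorithm tolerates the interference model of [9] without modification (Theorem 6.1).

## 3 Setup

Sensor $s$ holds a scalar statistic $Y_s\in[0,1]$. The statistics are independent and have continuous distribution functions $F_s$. For the $m_0=m-m_1$ null sensors, $F_s(y)=y$. For the $m_1$ significant sensors, $F_s$ is concave on $[0,1]$ and may vary with $s$. The transformation of multi-modal observations in [9, Theorems 4.1 and 4.4] produces statistics with these properties. A *configuration* is a choice of the significant sensors and their $F_s$. The scheme knows $m$ but not the configuration. We write $\pi_0=m_0/m$.

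Communication takes place in synchronous rounds. In each round a sensor either stays silent or broadcasts a finite bit string. Its actions and final decision may depend on its statistic, on private and public randomness, and on the transcript of earlier rounds, including the identities of the senders. The transcript and public randomness determine when the scheme stops, which it does almost surely.

The lower bound applies to all such schemes. Our algorithm needs only private randomness and, as in [9], the number of broadcasts in each round.

The symbols $C$ and $c'$ denote positive constants that depend only on $\gamma$ and may change from line to line. They can be chosen uniformly for $\gamma$ in a compact subset of $(0,1)$. We write $a\wedge b=\min\{a,b\}$.

## 4 Proposed Counting Statistics

Fix a working level $\lambda\in(0,1)$. For real $k>0$ define
$$A(k)=\{s:Y_s\le k\lambda/m\},\qquad N(k)=|A(k)|,\qquad g(k)=\frac{N(k)}k,\qquad h(k)=E\,g(k),$$
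and set $A(0)=\emptyset$ and $N(0)=0$. The function $h$ is continuous and $kh(k)$ is nondecreasing. By concavity, $h$ is nonincreasing.

### 4.1 Relation to the BH Procedure

We use the familiar description of the BH threshold as a last crossing [10].

**Lemma 4.1** *(a) If $g(k)\ge\lambda/\alpha$, then $A(k)\subseteq B_\alpha$. (b) If $g(k')<\lambda/\alpha$ for all $k'\ge k$, then $B_\alpha\subseteq A(k)$.*

Proof: In (a), $Y_{(N(k))}\le k\lambda/m\le\alpha N(k)/m$. In (b), suppose $R=|B_\alpha|\ge1$ and put $k'=\alpha R/\lambda$. Then $B_\alpha=A(k')$ and $g(k')=\lambda/\alpha$, so $k'<k$. ∎

The next lemma compares $g$ with $h$ at all scales at once. It does not use concavity.

**Lemma 4.2** *(a) Let $W_s\in[0,\infty]$ be independent and let $Z(k)=\#\{s:W_s\le k\}$. If $EZ(k^*)\le u$ and $0<x\le u$, then with probability at least $1-4e^{-x}$,*
$$\sup_{k\le k^*}|Z(k)-EZ(k)|\le4\sqrt{ux}.$$
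*(b) Let $x\ge3$, $0<\zeta\le1$ and $k_0\ge64x/\zeta^2$. With probability at least $1-7e^{-x}$,*
$$|g(k)\wedge2-h(k)\wedge2|\le\zeta\,(k_0/k)^{1/4}\quad\text{for all }k\ge k_0 .$$

Proof: Given in the appendix. ∎

### 4.2 Counting with Few Messages

A count can be abandoned once it reaches a cap. To do so we combine two standard devices, geometrically varying transmission probabilities [2] and early halting of transmissions [5].

**Lemma 4.3** *Let $A_1\subseteq\dots\subseteq A_p$ be sets of sensors, where each sensor knows its own memberships, and let $\ell\ge1$ be an integer cap. The network can learn $|A_i|\wedge\ell$ for $i=1,\dots,p$ in turn, without error, in at most $p(\lceil\log_2m\rceil+1)$ rounds. It sends at most $|A_p|$ messages, and at most $3\ell$ in expectation.*

Proof: Given in the appendix. ∎

For an integer $\ell\le k$, the operation $\mathrm{Probe}(k,\ell)$ selects each member of $A(k)$ independently with probability $\ell/k$ and counts the selected sensors with cap $\ell$. It answers *high* if the cap is reached and *low* otherwise.

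For a sum $Z$ of independent Bernoulli variables with mean $\nu$, the Chernoff bounds give
$$\Pr\{Z\ge z\}\le e^{-(z-\nu)^2/(2z)}\ \ (z\ge\nu),\qquad \Pr\{Z\le z\}\le e^{-(\nu-z)^2/(2\nu)}\ \ (z\le\nu).\tag{1}$$
Given the data, the number selected has mean $\ell g(k)$. Hence, for $\eta\le1/2$ and conditionally on the data,
$$g(k)\ge1+\eta\ \Rightarrow\ \Pr\{\text{low}\}\le e^{-\eta^2\ell/3},\qquad g(k)\le1-\eta\ \Rightarrow\ \Pr\{\text{high}\}\le e^{-\eta^2\ell/3}.\tag{2}$$

### 4.3 Locating a Crossing

Probes are unreliable where $g$ is close to 1, and this region may span many scales. Binary search with such a region was studied in [12, 14] and applied to distributed quantile estimation in [1]. We use the following version of the probabilistic bisection method [7, 13].

**Bisection with integer parameter $T\ge3$:** Put $X=e^T$, and let $f$ be the uniform density on $[-1,X+1]$. Repeat the following $30T+1$ times. Query the median $x$ of $f$. If the answer is high, multiply $f$ by $5/4$ to the right of $x$ and by $3/4$ to the left. If it is low, do the reverse. At the end, return the median $\hat x$ of the queried points.

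**Lemma 4.4** *Let $0\le a\le b\le X$. Suppose that, given the past, a query at $x<a$ is answered high and a query at $x>b$ is answered low, each except with probability at most $e^{-33}$. Answers in $[a,b]$ may be arbitrary. Then $\hat x\in[a-1,b+1]$ with probability at least $1-e^{-T}$.*

Proof: Given in the appendix. ∎

## 5 Distributed Detection Algorithm

Given $\gamma\in(0,1)$, $\epsilon\in[0,1/2]$ and $\delta\in(0,1/2]$, set
$$\eta=\frac\epsilon{16},\quad \lambda=(1-8\eta)\gamma,\quad L=\Big\lceil\ln\frac{21}\delta+\frac1\gamma\Big\rceil,\quad r=\Big\lceil\frac{100}{\eta^2}\Big\rceil,\quad K=Lr,\quad \rho(k)=\Big(\frac{64L}k\Big)^{1/4}.$$
If $\epsilon=0$, then $K=\infty$ and the count in Step 1 has no cap. Every sampling operation uses fresh randomness.

**Sampled BH Algorithm:**

1. *Sweep.* Let $\tau$ be the first integer $k\ge1$ with $g(k)<1-2\rho(k)$, and define
$$\sigma=\min\{\tau,K,m\},\qquad R_0=\max\{k\in\{0,\dots,\sigma\}:N(k)\ge k\}.$$
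Count $A(1),A(2),\dots$ with cap $K$, stopping at index $\sigma$ or when the cap is reached. If $R_0<K$, set $D=A(R_0)$ and quit.

2. *Range.* For $T=L,2L,4L,\dots$ run $\mathrm{Probe}(K2^{e^T},Tr)$. Keep the first $T$ for which the answer is low, and put $X=e^T$.

3. *Search.* Run bisection with parameter $T$ to obtain $\hat x$. Answer a query $x\in[0,X]$ by $\mathrm{Probe}(K2^x,r)$. Answer high if $x<0$ and low if $x>X$.

4. *Refinement.* Put $q=2^{-\max\{0,\hat x-1\}}$. Each sensor joins a committee with probability $q$. For $i=K,\dots,4K$, count the committee members in $A(i/q)$ with cap $6K$, obtaining $Z_i$. Choose $i$ to minimize $|Z_i/i-1|$, and set $\hat k=i/q$.

5. *Audit.* Select each member of $A(\hat k)$ with probability $K/\hat k$, and count the selected sensors with cap $K$. If the count is at least $(1-7\eta)K$, set $D=A(\hat k)$. Otherwise set $D=\emptyset$.

Step 1 always determines $R_0$. Indeed, if the cap is reached at an index $k\le\sigma$, then $m\ge K$ and $g\ge1$ on $[k,K]$, so $R_0=\sigma=K$. This step is the sweep of [9], with a cap and with a stopping boundary of confidence-sequence type [8].

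The audit protects the FDR against errors in the search. A threshold $\hat k$ supported by too few sensors inflates the false discovery proportion by a factor $\hat k/N(\hat k)$. By Markov's inequality, it passes the audit with probability at most about $N(\hat k)/\hat k$, and the two factors cancel.

### 5.1 Communication Cost with Centralized Performance

**Theorem 5.1** *For every $m$ and every configuration, the sampled BH algorithm satisfies the following.*

*(a) $FDR\le\gamma\sqrt{\pi_0}\le\gamma$.*

*(b) $\Pr\{B_{(1-\epsilon)\gamma}\subseteq D\subseteq B_\gamma\}\ge1-\delta$.*

*(c) $EM\le C\big(\Psi(m_1,\epsilon,\delta)+\ln(1/\delta)\big)$. The expected number of rounds is at most this bound times $\lceil\log_2m\rceil+1$.*

*(d) If $\epsilon=0$, then $EM\le m_1/(1-\gamma-2c)+1100L/c^4$ for every $0<c\le(1-\gamma)/3$.*

*Only part (b) uses concavity.*

Proof: Given in the appendix. ∎

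For $\epsilon=0$ the cost is at most $(1+o(1))\,m_1/(1-\gamma)$ as $m_1/L\to\infty$. This recovers the leading term of [9], with an explicit failure probability that is uniform over configurations. For $\epsilon>0$ we can keep every detection of $B_\gamma$ at a far smaller cost.

**Corollary 5.2** *For every $\gamma\in(0,1)$ and $\delta\in(0,1/2]$ there is a scheme such that, for every $m$ and every configuration,*
$$FDR\le\gamma,\qquad \Pr\{D\supseteq B_\gamma\}\ge1-\delta,\qquad EM\le C\min\Big\{m_1+\ln\frac1\delta,\ \frac1{\delta^2}\ln\frac{\ln(e+m_1)}\delta\Big\}.$$

Proof: Put $\epsilon=(1-\gamma)\delta/2$ and $\gamma'=\gamma/(1-\epsilon)$, so that $\gamma\le\gamma'\le(1+\gamma)/2$. In a preliminary round, sensor 1 broadcasts with probability $\epsilon$, independently of the data. If it does, set $D=\emptyset$. Otherwise run the algorithm with parameters $(\gamma',\epsilon,\delta/2)$. Then $FDR\le(1-\epsilon)\gamma'=\gamma$, and $D\supseteq B_\gamma$ except with probability at most $\epsilon+\delta/2\le\delta$. The cost follows from Theorem 5.1(c). ∎

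**Remark:** Suppose the object density $m_1/m$ is known to be at least $2\epsilon$, for some $0<\epsilon\le(1-\gamma)/2$. Then $\sqrt{\pi_0}\le1-\epsilon$, so the algorithm at level $\gamma/(1-\epsilon)$ has $FDR\le\gamma$ without the preliminary round. The factor $\delta^{-2}$ in the cost is then replaced by $\epsilon^{-2}$.

### 5.2 Optimality of the Communication Cost

Lower bounds for distributed estimation and approximate counting usually charge for bits [6, 22, 24]. Here a message may be arbitrarily long, and both its timing and the silence of other sensors carry information. We adapt the rectangle argument of that literature to charge only for the act of broadcasting.

**Lemma 5.3** *Let $P=\prod_sP_s$ and $Q=\prod_sQ_s$ be laws of the data with $|dQ_s/dP_s-1|\le\vartheta\le1/2$ for every $s$. For any scheme, the laws of the transcript $\Pi$, including the public randomness, satisfy*
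$$KL(P_\Pi\,\|\,Q_\Pi)\le4\vartheta^2E_PM .$$

Proof: Given in the appendix. ∎

We apply the lemma to configurations whose crossing is hidden at one of many scales, as in lower bounds for noisy search [1, 14].

**Theorem 5.4** *Let $0\le\epsilon\le(1-\gamma)/60$ and $0<\delta\le1/10$. There is $n_0=n_0(\gamma)$ such that, whenever $n_0\le m_1\le m$, every $(\epsilon,\delta)$-accurate scheme has*
$$EM\ge c'\,\Psi(m_1,\epsilon,\delta)$$
*in some configuration with exactly $m_1$ significant sensors.*

Proof: Given in the appendix. ∎

If also $m_1\ge\ln(1/\delta)$, then $\Psi\ge\ln(1/\delta)$. In that case Theorems 5.1 and 5.4 determine the optimal worst-case cost up to a factor that depends only on $\gamma$.

## 6 Robustness Properties and Non-Ideal Sensing Model

Under finite attenuation, distant objects perturb the observations. Theorems 6.1 and 6.2 of [9] show that a relative perturbation $\xi$ of the observation measures leads to statistics whose distribution functions $\hat F_s$ satisfy
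$$|\hat F_s(y)-F_s(y)|\le\xi F_s(y),\qquad y\in[0,1].\tag{3}$$
The null statistics need then no longer be uniform, and $\hat F_s$ need not be concave.

**Theorem 6.1** *Suppose the $Y_s$ are independent with continuous distribution functions $\hat F_s$ that satisfy (3), where $(F_s)$ is a configuration and $\xi\le\epsilon/160$. Then parts (a)–(c) of Theorem 5.1 hold for the same algorithm.*

Proof: Given in the appendix. ∎

## 7 Conclusion

We determined the order of the number of broadcasts needed to match the BH procedure within a given tolerance. It is linear in $m_1$ for exact agreement, and doubly logarithmic in $m_1$ for a fixed small tolerance. The FDR is controlled in finite samples in both cases, and the message bound does not depend on the size of the network. The constants were chosen to keep the proofs short and are large, so we make no claim of savings in small networks.

## Appendix

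### Proof of Lemma 4.2

**(a)** Let $\Delta$ be the supremum, and let $e_s$ be independent random signs. For $t>0$, the symmetrization inequality [21, Lemma 2.3.1] gives
$$Ee^{t\Delta}\le E\exp\Big(2t\sup_{k\le k^*}\Big|\sum_se_s1\{W_s\le k\}\Big|\Big).$$
Given the $W_s$, this supremum is at most $\max_{j\le n}|S_j|$ for a simple random walk with $n=Z(k^*)$ steps. Lévy's inequality, $\Pr\{\max_{j\le n}|S_j|>z\}\le2\Pr\{|S_n|>z\}$, bounds the conditional expectation by $4\cosh(2t)^n$. Thus, for $t\le1/2$,
$$Ee^{t\Delta}\le4\exp\big(u(\cosh 2t-1)\big)\le4e^{4t^2u}.$$
Take $t=\frac12\sqrt{x/u}$ and apply Markov's inequality.

**(b)** For $j\ge0$ put $u_j=2^{j+2}k_0$ and $x_j=2^{j/2}x\le u_j$. By continuity there is $k_j^*$ with $EN(k_j^*)=u_j\wedge m$. Apply (a) with $(k_j^*,u_j,x_j)$. The total failure probability is at most $4\sum_je^{-x(1+j/3)}\le7e^{-x}$.

Outside the failure events, every $k\in[2^jk_0,2^{j+1}k_0]$ satisfies
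$$|N(k)\wedge2k-EN(k)\wedge2k|\le4\sqrt{u_jx_j}.$$
This is immediate for $k\le k_j^*$. For $k>k_j^*$ there are two cases. If $u_j\ge m$, then $N(k)=EN(k)=m$ almost surely. Otherwise $EN(k)\ge u_j\ge2k$ and $N(k)\ge N(k_j^*)\ge2k-4\sqrt{u_jx_j}$.

Finally, $4\sqrt{u_jx_j}=8\cdot2^{3j/4}\sqrt{k_0x}\le\zeta k(k_0/k)^{1/4}$. ∎

### Proof of Lemma 4.3

First take one set, of size $n\ge1$. Each member draws a uniform timer $U\in[0,1]$ and is scheduled for the first round $i\in\{0,\dots,\lceil\log_2m\rceil\}$ with $U\le2^i/m$. It broadcasts in that round unless $\ell$ messages were heard in earlier rounds. The number heard is either $n$ or at least $\ell$, so it determines $n\wedge\ell$.

If a member with timer $U$ broadcasts in a round $i\ge1$, then every member with timer at most $U/2$ broadcast earlier. There are therefore fewer than $\ell$ such members. Since $\int_0^1\Pr\{\mathrm{Bin}(n-1,v)=j\}\,dv=1/n$ for $0\le j<n$, the expected number of messages is at most
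$$\frac nm+n\int_0^1\Pr\{\mathrm{Bin}(n-1,u/2)<\ell\}\,du\le1+2\ell\le3\ell .$$

For nested sets, put $A_0=\emptyset$ and count $A_i\setminus A_{i-1}$ with cap $\ell-|A_{i-1}|$, stopping when a cap is reached. Each sensor broadcasts at most once. If no cap is reached, fewer than $\ell$ messages are sent. If the cap is reached at index $i$, the expected cost is at most $|A_{i-1}|+3(\ell-|A_{i-1}|)\le3\ell$. ∎

### Proof of Lemma 4.4

Each update is made at the median, so $f$ remains a probability density. By Jensen's inequality,
$$\Phi=\int_{a-1}^a\ln f+\int_b^{b+1}\ln f\le0$$
at all times. Initially $\Phi=-2\ln(X+2)\ge-2.1T$.

Call an answer *wrong* if it is low at $x<a$ or high at $x>b$. Call a query *outside* if $x\notin[a-1,b+1]$. One step changes $\Phi$ by at least

- $2\ln(5/4)>0.446$, if the query is outside and the answer is not wrong;
- $\ln(15/16)>-0.065$, for any other answer that is not wrong, since one of the two unit intervals is multiplied entirely by $5/4$;
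- $2\ln(3/4)>-0.576$, if the answer is wrong.

Suppose that $n_{\rm out}$ of the $n=30T+1$ queries are outside and that $w$ answers are wrong. The total change in $\Phi$ is at least
$$0.446\,n_{\rm out}-0.065\,(n-n_{\rm out})-1.03\,w .$$
A union bound over sets of steps gives $\Pr\{w>n/10\}\le2^ne^{-3.3n}\le e^{-T}$. If $w\le n/10$ and $n_{\rm out}\ge n/2$, the change exceeds $0.087n>2.1T$, contradicting $\Phi\le0$. So with probability at least $1-e^{-T}$, more than half of the queries lie in $[a-1,b+1]$, and so does their median. ∎

### Proof of Theorem 5.1

**(a)** Let $V(k)$ be the number of null sensors in $A(k)$, and interpret $V(0)/0$ as $0$. We first show, by the argument of Blanchard and Roquain [4], that
$$E\{V(R_0)/R_0\}\le\lambda\pi_0.\tag{4}$$
Decreasing one statistic cannot decrease any $N(k)$, and hence cannot decrease $\tau$, $\sigma$ or $R_0$. Fix a null sensor $s$ and all the other statistics. Then $R_0$ is a nonincreasing function $R_0(y)$ of $y=Y_s$.

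The set $\{y:R_0(y)\ge1,\ y\le\lambda R_0(y)/m\}$ is either empty or an interval with endpoints $0$ and some $y^*$. On it, $R_0(y)\ge my^*/\lambda$. The integral of $1/R_0(y)$ over this set is therefore at most $\lambda/m$. Summing over the null sensors gives (4).

If $R_0<K$, the false discovery proportion is at most $V(R_0)/R_0$. This proves (a) when $K>m$, so assume $K\le m$.

If $R_0=K$, condition on the data and on Steps 2–4. By Markov's inequality, the audit is passed with probability at most $g(\hat k)/(1-7\eta)$. Since $\hat k\ge K$, the conditional expectation of the false discovery proportion is at most
$$\frac{V(\hat k)}{N(\hat k)}\cdot\frac{g(\hat k)}{1-7\eta}\le\frac{W}{1-7\eta},\qquad W=\sup_{k\ge K}\frac{V(k)}k .$$
Combining the two cases,
$$(1-7\eta)\,FDR\le E\frac{V(R_0)}{R_0}+E\Big\{W-\frac{V(K)}K\Big\}.\tag{5}$$
As $k$ decreases from $m/\lambda$ to $K$, the process $V(k)/k$ is a martingale with mean $\lambda\pi_0$ [20]. Its variance at $K$ is at most $\lambda\pi_0/K$, and values $k>m/\lambda$ do not affect $W$. By Doob's $L^2$ inequality and $K\ge100/(\gamma\eta^2)$, the last term of (5) satisfies
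$$EW-\lambda\pi_0\le2\sqrt{\lambda\pi_0/K}\le\gamma\eta\sqrt{\pi_0}/5 .$$
Hence $FDR\le\gamma\sqrt{\pi_0}\,(1-8\eta+\eta/5)/(1-7\eta)\le\gamma\sqrt{\pi_0}$.

**(b)** Put $\alpha=(1-\epsilon)\gamma$. Then $\lambda/\alpha=1$ if $\epsilon=0$, and otherwise
$$\lambda/\alpha=(1-8\eta)/(1-16\eta)>1+8\eta .$$
By Lemma 4.2(b), except with probability $14e^{-L}$ the data satisfy
$$|g(k)\wedge2-h(k)\wedge2|\le\rho(k)\quad(k\ge64L),\tag{6}$$
$$|g(k)\wedge2-h(k)\wedge2|\le\eta\quad(k\ge K).\tag{7}$$
Fix such data.

*Case 1: $R_0<K$.* Since $N(R_0)\ge R_0$, Lemma 4.1(a) gives $D\subseteq B_\gamma$. If $\sigma=m$, then $D=B_\lambda\supseteq B_\alpha$. Otherwise we claim that
$$N(\sigma)<\sigma\quad\text{and}\quad g(k)<\lambda/\alpha\ \text{ for all }k\ge\sigma.\tag{8}$$

If $\sigma=\tau$, then $g(\sigma)<1-2\rho(\sigma)$, which forces $\sigma>64L$. By (6), $h(\sigma)<1-\rho(\sigma)$. Since $h$ and $\rho$ are nonincreasing, (6) gives $g(k)<1$ for all $k\ge\sigma$.

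If $\sigma=K$, then $R_0<K$ gives $g(K)<1$. Two applications of (7) give $g(k)<1+2\eta$ for all $k\ge K$. This proves (8).

By Lemma 4.1(b), $R=|B_\alpha|\le N(\sigma)<\sigma$. Since $\alpha\le\lambda$, we also have $B_\alpha\subseteq A(R)$, so $N(R)\ge R$. Therefore $R\le R_0$ and $B_\alpha\subseteq D$.

*Case 2: $R_0=K$.* Here $g(K)\ge1$, so $h(K)\ge1-\eta$. We follow the remaining steps in order.

By (2), except with probability $\sum_{i\ge0}e^{-33\cdot2^iL}\le e^{-L}$, Step 2 ends with $g(K2^X)<1+\eta$. Then $h(K2^X)\le1+2\eta$. By continuity and monotonicity,
$$\{x\in[0,X]:|h(K2^x)-1|\le2\eta\}$$
is a nonempty interval $[a,b]$. By (7), $g(K2^x)\ge1+\eta$ on $[0,a)$ and $g(K2^x)\le1-\eta$ on $(b,X]$. By (2), Lemma 4.4 applies to Step 3. Except with probability $e^{-L}$, some $x^*\in[a,b]$ is within distance 1 of $\hat x$. The point $k^*=K2^{x^*}$ then satisfies
$$K/q\le k^*\le4K/q,\qquad |h(k^*)-1|\le2\eta .$$

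It follows that $g(4K/q)\le1+3\eta$, so the expected number of committee members in $A(4K/q)$ is at most $5K$. Apply Lemma 4.2(a) conditionally on the data and Steps 2–3, with $W_s=mY_s/\lambda$ for committee members and $W_s=\infty$ otherwise. Except with probability $4e^{-L}$, all the committee counts are within $4\sqrt{5KL}\le\eta K$ of their means. The cap $6K$ is then not reached, and
$$|Z_i/i-g(i/q)|\le\eta,\qquad K\le i\le4K.\tag{9}$$

Let $i^*=\lceil qk^*\rceil$. Then $k^*\le i^*/q\le(1+1/K)k^*$. Since $h$ is nonincreasing and $kh(k)$ is nondecreasing, $|h(i^*/q)-1|\le3\eta$. By (7) and (9), $|Z_{i^*}/i^*-1|\le5\eta$. The minimizer in Step 4 does at least as well, so
$$|g(\hat k)-1|\le6\eta,\qquad h(\hat k)\le1+7\eta,\qquad g(k)\le1+8\eta\ \text{ for all }k\ge\hat k .$$
Since $\lambda/\gamma=1-8\eta$, Lemma 4.1 gives $B_\alpha\subseteq A(\hat k)\subseteq B_\gamma$.

The audit sample has mean at least $(1-6\eta)K$. By (1), the audit fails with probability at most $e^{-\eta^2K/2}\le e^{-L}$. All the failure probabilities sum to at most $21e^{-L}\le\delta$.

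**(c) and (d)** We use only independence and
$$EN(k)\le m_1+\gamma k.\tag{10}$$
The values returned by the counts do not depend on the timers. We may therefore apply Lemma 4.3 conditionally on the data and all the sampling coins.

Step 1 sends at most $N(\sigma)\le N(\tau)<\tau$ messages. Let $0<c\le(1-\gamma)/3$ and
$$k_1=\max\{m_1/(1-\gamma-2c),\ 1024L/c^4\}.$$
For integers $k\ge k_1$ we have $2\rho(k)\le c$ and $EN(k)\le(1-2c)k$. By (1),
$$\Pr\{\tau>k\}\le\Pr\{N(k)\ge(1-c)k\}\le e^{-c^2k/2}.$$
Thus $E\tau\le k_1+1+2/c^2$, which proves (d). The expected cost of Step 1 is also at most $3K$, and hence at most $C\min\{m_1+L,K\}$.

Now let $\epsilon>0$. Given the value $T$ kept in Step 2, the caps in Steps 2–5 sum to at most $2Tr+(30T+1)r+7K\le40rT$. It remains to bound $E[rT\,1\{R_0=K\}]$. For this purpose define $T$ on every realization, as if Step 2 were always run.

Let $T^*$ be the first $t\in\{L,2L,\dots\}$ with $K2^{e^t}\ge2m_1/(1-\gamma)$. Then
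$$T^*\le C\big(L+\ln\ln(e+m_1/K)\big).$$
For $t\ge T^*$, the number of sensors selected by the probe with parameter $t$ is, unconditionally, a sum of independent Bernoulli variables. By (10) its mean is at most $tr(1+\gamma)/2$. Hence $\Pr\{T>t\}\le e^{-c't}$ for these $t$, and $ET^2\le C(T^*)^2$. In particular,
$$E[rT]\le C\big(K+r\ln\ln(e+m_1/K)\big)\le\frac C{\epsilon^2}\ln\frac{\ln(e+\epsilon^2m_1)}\delta.\tag{11}$$

If $m_1>(1-\gamma)K/2$, the middle expression in (11) is at most $Cm_1$, because $r\le K$ and $\ln\ln(e+z)\le z$. If $m_1\le(1-\gamma)K/2$, then (1) and (10) give
$$\Pr\{R_0=K\}\le\Pr\{N(K)\ge K\}\le e^{-c'K}.$$
In this case the Cauchy–Schwarz inequality gives $E[rT\,1\{R_0=K\}]\le CKe^{-c'K/2}\le C$. Since $L\le C\ln(1/\delta)$, the bound on $EM$ follows.

Finally, Step 1 counts at most $\min\{\tau,K\}$ sets, and Steps 2–5 count at most $40rT$ sets. The same estimates therefore bound the number of rounds. ∎

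### Proof of Lemma 5.3

Condition on the public randomness, and regard the private randomness of each sensor as part of its input. There are countably many transcripts. The inputs that produce a transcript $\pi$ form a product $\prod_sI_s(\pi)$, where $I_s(\pi)$ is the set of inputs on which $s$ acts as $\pi$ records. Thus
$$KL(P_\Pi\|Q_\Pi)=\sum_sE_P\ln\frac{P_s(I_s(\Pi))}{Q_s(I_s(\Pi))}.$$

Fix $s$ and condition on the other inputs. The sets $I_s(\pi)$, over the transcripts compatible with those inputs, partition the input space of $s$ up to a null set. The conditional expectation of the $s$th term is the divergence between $P_s$ and $Q_s$ on this partition. It is at most the chi-square divergence
$$\sum_I\frac{(P_s(I)-Q_s(I))^2}{Q_s(I)}.$$

Let $p$ be the total $P_s$-mass of the cells in which $s$ broadcasts at least once. Every cell has $|P_s(I)-Q_s(I)|\le\vartheta P_s(I)$ and $Q_s(I)\ge P_s(I)/2$, so these cells contribute at most $2\vartheta^2p$.

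If $s$ never broadcasts, the other inputs determine the transcript. Hence there is at most one remaining cell, and its mass is $1-p$. Considering this cell and its complement gives $|P_s(I)-Q_s(I)|\le\vartheta\min\{p,1-p\}$. Its contribution is therefore also at most $2\vartheta^2p$.

The $s$th term is thus at most $4\vartheta^2P\{s\text{ broadcasts}\}$. Summing over $s$ proves the lemma. ∎

### Proof of Theorem 5.4

Write $n=m_1$, and use the notation of Section 4 with $\lambda=\gamma$. Set
$$\theta=\max\Big\{4\epsilon,\sqrt{\frac{6\cdot2^{16}}n}\Big\},\qquad \Lambda=\min\Big\{\max\Big\{6,\ln\frac1\delta\Big\},\ \frac{\theta^2n}{2^{16}}\Big\},\qquad \kappa_i=8^i\,\frac{2^{10}\Lambda}{\theta^2}.$$
Choose $n_0$ so that $\theta\le(1-\gamma)/15$. We have $\Lambda\ge6$ and $\kappa_1\le n/8$. Let $J\ge1$ be the largest index with $\kappa_J\le n/8$.

*The configurations.* Put $\beta=1-\gamma\pi_0=1-\gamma+\gamma n/m$. In configuration $P_j$, for $0\le j\le J$, sensors $1,\dots,n$ are significant. For each of them, $mY_s/\gamma$ has density
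$$\frac{\beta+\theta}n\ \text{ on }[0,\kappa_j],\qquad \frac{\beta-\theta}n\ \text{ on }(\kappa_j,n/2],$$
and the remaining mass is spread uniformly over $(n/2,m/\gamma]$. That mass is at least $1/3$. The first two heights are at least the uniform height $\gamma/m$, so the third is at most $\gamma/m$. The density is thus nonincreasing, and its distribution function is concave.

On $[0,n/2]$ the ratio of the densities under $P_0$ and $P_j$ is within $2\theta/(1-\gamma)$ of 1. The remaining masses differ by at most $\theta$, so elsewhere the ratio is within $3\theta$ of 1. Lemma 5.3 therefore applies to $P=P_j$ and $Q=P_0$, with $\vartheta=3\theta/(1-\gamma)\le1/5$.

*The decisions reveal $j$.* Under $P_j$, the function $EN(k)$ has slope $1+\theta$ on $[0,\kappa_j]$ and slope $1-\theta$ on $(\kappa_j,n/2]$. Hence
$$h(\kappa_j)=1+\theta,\qquad h(4\kappa_j)=1-\theta/2,\qquad |h-1|\le\theta\ \text{ on }(0,n/2].$$
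By Lemma 4.2(b), except with probability $7e^{-\Lambda}$ we have $|g-h|\le\theta/4$ on $[\kappa_0,\infty)$. Suppose this holds and that $B_{(1-\epsilon)\gamma}\subseteq D\subseteq B_\gamma$. Both hold except with probability
$$\delta'=\delta+7e^{-\Lambda}\le1/8 .$$

Then $g(\kappa_j)\ge1+3\epsilon\ge1/(1-\epsilon)$, and $g<1$ on $[4\kappa_j,\infty)$. Lemma 4.1 gives
$$A(\kappa_j)\subseteq D\subseteq A(4\kappa_j).$$
For $1\le i\le J$, call $A(\kappa_i)\setminus A(\kappa_i/2)$ the $i$th *band*. Every band is nonempty, because $|g-1|<1/3$ on $[\kappa_0,n/2]$. Since $\kappa_i/2=4\kappa_{i-1}$, a sensor in band $i$ belongs to $D$ exactly when $i\le j$.

Now extend the scheme by a binary search for $j$. To test whether $i\le j$, give the sensors one round each, in order of index, and let the first sensor in band $i$ broadcast its decision. If there is none, take the answer to be no. This adds at most $\lceil\log_2(J+1)\rceil$ messages. It yields a function $\hat\jmath$ of the extended transcript with $P_j\{\hat\jmath\ne j\}\le\delta'$ for every $j$.

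*The information bound.* Some $j\ge1$ has $P_0\{\hat\jmath=j\}\le\delta'/J$. Put $H=\ln(J/\delta')$, so that $H\ge\ln8$ and $\lceil\log_2(J+1)\rceil\le1.5H$. Apply the data processing inequality to the event $\{\hat\jmath=j\}$, and then Lemma 5.3 to the extended scheme:
$$\frac H2\le\frac78H-\ln2\le KL(P_{j,\Pi}\|P_{0,\Pi})\le4\vartheta^2\,(E_jM+1.5H).$$
Since $6\vartheta^2\le1/4$, we obtain $E_jM\ge H/(16\vartheta^2)$.

We also have $\ln(1/\delta')\ge\Lambda/3$. For $\Lambda=6$ this follows from $\delta'\le1/8$, and for $\Lambda>6$ from $\delta'\le8e^{-\Lambda}$. Therefore
$$E_jM\ge c'\theta^{-2}(\Lambda+\ln J).$$

If $\Lambda=\theta^2n/2^{16}$, this is at least $c'n\ge c'\Psi$. Otherwise $\Lambda\ge\ln(1/\delta)$ and $\theta^2n>6\cdot2^{16}$, so $\theta=4\epsilon$. The maximality of $J$ gives $\theta^2n<8^{J+2}2^{10}\Lambda$. Hence $\ln\ln(e+\epsilon^2n)\le C(\Lambda+\ln J)$, and again $E_jM\ge c'\Psi$. ∎

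### Proof of Theorem 6.1

We may assume $\epsilon>0$. Then $\xi\le\eta/10$ and $\lambda'=(1+\xi)\lambda\le\gamma$. Inequality (10) still holds, which proves (c).

For (a), put $U_s=\hat F_s(Y_s)$. These variables are independent and uniform, and $Y_s$ is almost surely a nondecreasing function of $U_s$. By (3), $V(k)\le V'(k)$, where $V'(k)$ counts the null sensors with $U_s\le k\lambda'/m$. The two bounds on the false discovery proportion thus hold with $V'$ in place of $V$, and so does (5). Inequality (4) and the martingale estimate hold for $V'$ with $\lambda'$ in place of $\lambda$. Part (a) follows because $\lambda'/\gamma+\eta/5\le1-7\eta$.

For (b), let $h$ be the function defined by the nominal $F_s$, and let $\hat h=Eg$. By (3), $|\hat h\wedge2-h\wedge2|\le2\xi\le\eta/5$. Since $K\ge100L/\eta^2$, Lemma 4.2(b) applies to $\hat h$ with $k_0=K$, $x=L$ and $\zeta=4\eta/5$. Hence (7) holds for the nominal $h$ with the same probability as before.

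Inequality (6) holds with an extra $\eta/5$ on its right side. It is used only when $\sigma=\tau$, where it now gives $g(k)<1+2\eta/5<\lambda/\alpha$ for all $k\ge\sigma$. Thus (8) still holds, and the rest of the proof is unchanged. ∎
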